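# Ferro's Minimax Condition for Polyhedral Games with Three Criteria Is Π₂ᵖ-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under hypotheses of continuity, compactness, and convexity, and a further condition (H), Ferro proved the inclusion

$$\operatorname{Max}\bigcup_{x\in X_0}\operatorname{Min}_w f(x,Y_0)\subset \operatorname{Min}\bigcup_{y\in Y_0}\operatorname{Max} f(X_0,y)+C.$$

He also gave simple conditions sufficient for (H). We show how far such conditions can be improved. Fix a pointed rational polyhedral cone $C\subset\mathbb R^d$ with nonempty interior, where $d\ge3$. For biaffine functions on polytopes that satisfy Ferro's convexity hypotheses, with rational data written in binary, deciding (H), or equivalently the inclusion, is $\Pi_2^p$-complete. Deciding (H) is also $\Pi_2^p$-complete for general matrix games. Hence, no necessary and sufficient condition can be tested in NP or in coNP, unless the polynomial hierarchy collapses. By contrast, if $d=2$ and $f(x,\cdot)$ is $C$-convex, then (H) reduces to two vector inequalities, which linear programming decides for matrix games.

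**Key Words.** Minimax theorems, vector-valued optimization, multicriteria games, polynomial hierarchy.

## 1. Introduction

For a real-valued matrix game, the minimax equality always holds. For vector payoffs, the maximin and minimax values form sets, and a maximin value need not dominate any minimax value. Ferro (Ref. 1) proved that it does under suitable convexity hypotheses and a condition (H). This condition refers to the whole maximin set, and he supplemented it with four simpler sufficient conditions. He also raised the concave-convex case and asked for reasonable conditions ensuring both his inclusion and the reverse one. It is natural to ask whether some manageable condition describes exactly the functions for which the inclusion is true.

In Refs. 2–4, inclusions of this type are proved for special functions: the sum $x+y$, separated functions, and uniformly same-order functions. References 5 and 6 extend the theory of Ref. 1, the latter to set-valued mappings. In Ref. 7, games with $2\times2$ matrices and three criteria are classified in order to find their minimax and maximin sets. The closest lower bound that we know is due to Mannor and Tsitsiklis (Ref. 8). They show that Blackwell's approachability condition, which (H) imposes on $\alpha-C$ for every maximin value $\alpha$, is NP-hard to check for a given polyhedral target when the number of criteria is unbounded. We know of no earlier lower bound for (H) or for the inclusion.

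Our construction uses a deformed cube of the kind introduced by Klee and Minty (Ref. 9). Such a cube can have all its vertices on a planar shadow (Ref. 10), and our inequalities are reflection relations in the sense of Ref. 11. The idea of forcing Boolean values through a single concave quadratic term comes from Refs. 12 and 13. Recently, NP-completeness has been proved for linear programs with one matrix parameter (Ref. 14) and for bilevel linear programs with one upper-level variable (Ref. 15). The new point here is that the outer operation Max supplies a second quantifier, already in dimension three.

Section 2 contains the definitions and some lemmas. In Section 3, we show that the maximin values at which the inclusion fails can reproduce any Boolean formula with a block of existential quantifiers, and we deduce the completeness results. In Section 4, we characterize (H) in the plane for functions that are $C$-convex in $y$, and add examples and remarks.

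## 2. Notation and Preliminary Results

Let $V=\mathbb R^d$, and let $C\subset V$ be a closed, pointed, convex cone with nonempty interior. We write $v\le v'$ if $v'-v\in C$, and $v<_w v'$ if $v'-v\in\operatorname{int}C$. For $A\subset V$, the set $\operatorname{Min}A$ consists of the points $v\in A$ such that $A\cap(v-C)=\{v\}$. The set $\operatorname{Min}_wA$ consists of those such that $A\cap(v-\operatorname{int}C)=\emptyset$. Max and $\operatorname{Max}_w$ are defined symmetrically, and $C^+$ is the dual cone.

Let $X_0,Y_0$ be nonempty compact convex sets in Hausdorff topological vector spaces, and let $f:X_0\times Y_0\to V$ be continuous. We put

$$\Gamma(x)=\operatorname{Min}_w f(x,Y_0),\qquad \Gamma=\bigcup_{x\in X_0}\Gamma(x),\qquad K=\bigcap_{x\in X_0}\bigl(f(x,Y_0)+C\bigr),$$

$$\Phi=\bigcup_{y\in Y_0}\operatorname{Max}f(X_0,y),\qquad \Phi_w=\bigcup_{y\in Y_0}\operatorname{Max}_wf(X_0,y).$$

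The properties to be studied are

$$\text{(H)}\ \ \operatorname{Max}\Gamma\subset K,\qquad \text{(M)}\ \ \operatorname{Max}\Gamma\subset\operatorname{Min}\Phi+C,\qquad (\mathrm M_w)\ \ \operatorname{Max}\Gamma\subset\operatorname{Min}\Phi_w+C.$$

Ferro's convexity hypotheses are the following.

(F) Each $f(x,\cdot)$ is $C$-convex, and each $-f(\cdot,y)$ is properly quasi $C$-convex.

The latter means that, whenever $x$ lies between $x'$ and $x''$, either $f(x',y)\le f(x,y)$ or $f(x'',y)\le f(x,y)$.

**Lemma 2.1.**

(a) If $A$ is compact, then $A\subset\operatorname{Min}A+C$ and $A\subset\operatorname{Max}A-C$.

(b) $\Gamma$ and $\Phi_w$ are compact.

(c) Under (F), properties (H) and (M) are equivalent.

**Proof.** Part (a) is Lemma 2.1 of Ref. 1. Part (b) is shown there, without using convexity, in the proof of Theorem 3.1. By (a), our (H) is the condition (H) of that theorem, which states that (F) and (H) imply (M). Conversely, under (F), each $f(X_0,y)$ has a greatest point (Ref. 1, Lemma 2.2). So $\Phi\subset K$, and (M) implies (H). □

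We call $f$ a *polyhedral game* if $X_0,Y_0$ are polytopes given by rational linear inequalities and $f$ is affine in each variable, with rational coefficients. It is a *matrix game* if $X_0,Y_0$ are standard simplices. Its *columns* are then the functions $f(\cdot,j)$, where $j$ is a vertex of $Y_0$. Affine columns defined on a polytope with listed vertices also determine a matrix game, whose rows are these vertices. This passage preserves $\Gamma,K,\Phi,\Phi_w$, and (F).

In statements on complexity, $C$ is a fixed rational polyhedral cone and numbers are written in binary. Boolean formulas are built from literals by binary conjunctions and disjunctions. The following problem is complete for the class $\Pi_2^p$ (Ref. 16): given a formula $\psi(w,k)$, decide whether for every $k$ there is $w$ making $\psi(w,k)$ true. The complementary class $\Sigma_2^p$ contains NP and coNP. It contains no $\Pi_2^p$-hard problem unless the polynomial hierarchy collapses.

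**Lemma 2.2.** Let $C$ be rational polyhedral and $d\ge3$. There exist an integer $\kappa\ge1$ and linearly independent rational vectors $a\in V$, $e\in\operatorname{int}C$, $c\in C$ such that, for $v=ha+ge+tc$:

(a) if $g\ge\kappa|h|$ and $t\ge0$, then $v\in C$;

(b) if $v\in C$, then $g\ge|h|$ and $g\ge-t$;

(c) if $v\in\operatorname{int}C$, then $g>|h|$.

**Proof.** Let $c$ generate an extreme ray of $C$, and let $e\in\operatorname{int}C$. Since $d\ge3$, the point $c$ lies on two facets with independent inner normals $\lambda_1,\lambda_2$. Normalize them by $\lambda_i(e)=1$. Choose $a$ with $\lambda_1(a)=1$ and $\lambda_2(a)=-1$, and choose $\kappa$ with $\kappa e\pm a\in C$. All these choices can be rational. Independence, (a), (c), and the first inequality of (b) follow.

Since $C$ is pointed, some inner normal $\mu$ has $\mu(c)>0$. Rescale $c$ so that $\mu(c)\ge|\mu(a)|+\mu(e)$. For $v\in C$, we then have $0\le\mu(v)\le(g+t)\mu(c)$. □

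We now associate a polytope with a formula $\psi(b)$, where $b=(w,k)\in\{0,1\}^q\times\{0,1\}^n$. Let $N=q+n$, $B=2^q$, $m_0=0$, and

$$m_i=2m_{i-1}+1\quad(1\le i\le q),\qquad m_i=2m_{i-1}+4\kappa B\quad(q<i\le N).$$

With $u_0=0$, let $Q\subset\mathbb R^N$ be defined by

$$\eta_i^+:=u_i-u_{i-1}\ge0,\qquad \eta_i^-:=m_i-u_{i-1}-u_i\ge0,\qquad 1\le i\le N.$$

On $Q$, we have $0\le u_i\le m_i$ and $\eta_i^++\eta_i^-\ge1$. So the vertices of $Q$ correspond to the vectors $b\in\{0,1\}^N$, by the rule that $\eta_i^+=0$ if $b_i=0$ and $\eta_i^-=0$ if $b_i=1$. We shall use the linear functions

$$u=u_N,\qquad s=\sum_{i=1}^N m_i(u_i-u_{i-1}).$$

The value $u(b)$ of $u$ at the vertex $b$ is an integer. We put

$$G(h)=\max_b\bigl(2u(b)h-u(b)^2\bigr)=h^2-\min_b\,(h-u(b))^2. \tag{1}$$

Adjoin variables $r,\sigma\in[0,1]$, and a variable $z_\chi\in[0,1]$ for each subformula $\chi$ of $\psi$. Impose the following constraints:

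- $z_\chi\le\eta_i^+$ if $\chi$ is $b_i$, and $z_\chi\le\eta_i^-$ if $\chi$ is $\neg b_i$;
- $z_\chi\le z_{\chi'}$ and $z_\chi\le z_{\chi''}$ if $\chi=\chi'\wedge\chi''$;
- $z_\chi\le z_{\chi'}+z_{\chi''}$ if $\chi=\chi'\vee\chi''$;
- $z_\psi+r+\sigma\ge1$.

Let $Z$ be the resulting polytope of points $\xi=((u_i),(z_\chi),r,\sigma)$. We say that $\xi$ *lies over* $b$ if $(u_i)$ is the vertex $b$ of $Q$. Write all the inequalities of $Z$, including those of $Q$, as $\ell_j(\xi)\ge0$, $1\le j\le J$. Put $\ell_0=0$ and

$$\nu(\xi)=\max_{0\le j\le J}\bigl(-\ell_j(\xi)\bigr).$$

Finally, let $R$ be $\sum m_i$ plus the number of adjoined variables. Let $S$ be the simplex of nonnegative $\xi$ whose coordinates have sum at most $R$. Then $Z\subset S$, we have $0\le u\le R$ on $S$, and $G$ is $2R$-Lipschitz.

**Lemma 2.3.**

(a) On $Z$, we have $s\ge u^2$, with equality exactly over the vertices of $Q$.

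(b) The integers $u(b)$ are distinct. Moreover, $|u(w,k)-u(w',k')|$ is at most $B-1$ if $k=k'$, and at least $4\kappa B$ otherwise.

(c) Over every $b$, there are points of $Z$ with $(r,\sigma)=(0,1)$ and with $(r,\sigma)=(1,0)$. If $\psi(b)$ is true, there is also one with $r=\sigma=0$. If $\psi(b)$ is false, all points of $Z$ over $b$ satisfy $r+\sigma\ge1$.

(d) For $\xi\in S$ and $0\le h\le R$, we have $2uh-s\le G(h)+4NR\,\nu(\xi)$.

**Proof.** We have $\eta_i^+\eta_i^-=m_i(u_i-u_{i-1})-(u_i^2-u_{i-1}^2)$. So $s-u^2=\sum\eta_i^+\eta_i^-$, which gives (a).

Let $i$ be the last index at which $b$ and $b'$ differ. The $i$th coordinates of the two vertices differ by $m_i-u_{i-1}-u'_{i-1}$, and the later steps preserve this distance. Hence,

$$m_i-2m_{i-1}\le|u(b)-u(b')|\le m_i.$$

Since $m_q=B-1$, this gives (b).

For the first assertion of (c), take all $z_\chi=0$. Over $b$, the slack attached to a false literal is $0$, and that attached to a true literal is at least $1$. By induction, $z_\chi=0$ for every false $\chi$, while the truth values are an admissible choice of the $z_\chi$. The other assertions follow.

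To prove (d), put $\hat u_0=0$, and let $\hat u_i$ be the point of $[\hat u_{i-1},m_i-\hat u_{i-1}]$ nearest to $u_i$. Then $(\hat u_i)\in Q$ and, by induction, $|\hat u_i-u_i|\le i\nu$. So $|\hat u-u|\le N\nu$ and $|\hat s-s|\le2NR\nu$. Moreover, $2\hat uh-\hat s\le G(h)$, because a linear function on $Q$ is maximized at a vertex. □

The last two lemmas give the upper bound. We use the theorem of Collins (Ref. 17; see also Ref. 18, Chapter 11): for first-order formulas over $\mathbb R$ with a bounded number of variables, and with integer polynomials written densely, quantifiers can be eliminated and sentences decided in polynomial time.

Let $m$ be fixed. A set $A\subset\mathbb R^m$, depending on the input, will be called *listable* if $A=\bigcup_\pi A_\pi$, where $\pi$ runs over the binary strings of a given polynomial length, and a quantifier-free formula for $A_\pi$ is computable in polynomial time from the input and $\pi$. Unions, intersections, and products of two listable sets are listable. By Collins' theorem, so are projections.

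**Lemma 2.4.** If $A,A'\subset\mathbb R^m$ are listable, the problem of deciding $A\subset A'$ belongs to $\Pi_2^p$.

**Proof.** Consider the cylindrical decomposition of Ref. 17 for all the polynomials occurring in the two lists. The set $A\setminus A'$ is a union of its cells. Each polynomial produced by a projection step is a coefficient or a principal subresultant coefficient, obtained from truncations and derivatives of at most two polynomials of the preceding step. There are $m-1$ steps. So each of these polynomials has polynomial degree and coefficient length, although their number may be exponential.

Every cell contains a point whose successive coordinates have the form $0$, $\rho$, $\rho\pm1$, or $(\rho+\rho')/2$. Here, $\rho,\rho'$ are real roots of nonzero polynomials obtained from those above by substituting the earlier coordinates. By Thom's lemma (Ref. 18), a real root is determined by the signs of the derivatives. The point is therefore the unique solution of a formula of polynomial length with at most $2m$ quantified variables.

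Thus, $A\not\subset A'$ if and only if there are such a formula and a string $\pi$ with the following property: the formula has a unique solution, which lies in $A_\pi$ and, for every $\pi'$, lies outside $A'_{\pi'}$. Given the formula, $\pi$, and $\pi'$, this is checked in polynomial time. □

**Lemma 2.5.** For polyhedral games, the problems of deciding (H) and $(\mathrm M_w)$ belong to $\Pi_2^p$.

**Proof.** We first show that the set

$$\tilde\Gamma=\{(\lambda,f(x,y)):\ \lambda\in C^+\setminus\{0\},\ x\in X_0,\ y\text{ minimizes }\lambda\circ f(x,\cdot)\text{ on }Y_0\}$$

is listable. For a set $I$ of constraints of $Y_0$, let $Y_I$ be the face on which they are active. Let $P_I(\lambda)$ be the polyhedron of pairs $(x,\mu)$ such that $x\in X_0$, $\mu\in\mathbb R_+^I$, and the gradient of $\lambda\circ f(x,\cdot)$ is the combination, with weights $\mu$, of the inner normals indexed by $I$. This polyhedron contains no line, and its recession directions have zero $x$-component. So its projection $X_I(\lambda)$ is the convex hull of the projections of its vertices.

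By linear programming duality, the section of $\tilde\Gamma$ at $\lambda$ is the union of the sets $f(X_I(\lambda),Y_I)$. Apply Carathéodory's theorem in $V$, first to $f(\cdot,y)$ and then to $f(x,\cdot)$. Each point of $f(X_I(\lambda),Y_I)$ is then attained with $x$ a convex combination of $d+1$ projected vertices and $y$ a convex combination of $d+1$ vertices.

Let $\pi$ specify $I$ and the $2d+2$ square linear systems defining these vertices. By Cramer's rule, their solutions are ratios of polynomials in $\lambda$. These polynomials are computable in polynomial time by interpolation, since $d$ is fixed. We require that $\lambda\in C^+\setminus\{0\}$, that the systems be nonsingular, and that their solutions be feasible. Clearing denominators and eliminating the $2d+2$ weights gives the required formula.

By separation, $\Gamma$ is the projection of $\tilde\Gamma$, and

$$V\setminus K=\{v:\ \lambda(v)<\lambda(\gamma)\text{ for some }(\lambda,\gamma)\in\tilde\Gamma\}.$$

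So $\Gamma$, $V\setminus K$, and $\Gamma^-=\Gamma-(C\setminus\{0\})$ are listable. By symmetry, so is $\Phi_w+C$, which equals $\operatorname{Min}\Phi_w+C$ by Lemma 2.1. Since $\operatorname{Max}\Gamma=\Gamma\setminus\Gamma^-$, properties (H) and $(\mathrm M_w)$ read

$$\Gamma\cap(V\setminus K)\subset\Gamma^-,\qquad \Gamma\subset\Gamma^-\cup(\Phi_w+C).$$

Lemma 2.4 applies to both. □

## 3. Realization Theorem

We now state the main construction. The length of $\psi$ is denoted by $|\psi|$.

**Theorem 3.1.** Let $C$ be rational polyhedral and $d\ge3$. From a formula $\psi(w,k)$, with $w\in\{0,1\}^q$ and $k\in\{0,1\}^n$, one can construct in polynomial time both a polyhedral game satisfying (F) and a matrix game with $O(q+n+|\psi|)$ rows and columns. Each of the two games has the following properties.

(a) The sets $\operatorname{Max}\Gamma\setminus K$, $\operatorname{Max}\Gamma\setminus(\operatorname{Min}\Phi+C)$, and $\operatorname{Max}\Gamma\setminus(\operatorname{Min}\Phi_w+C)$ are one and the same set $E$.

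(b) There are a linear functional $h$ and pairwise disjoint compact intervals $I_k$, $k\in\{0,1\}^n$, whose union contains $h(E)$, such that

$$h(E)\cap I_k=\emptyset\iff\psi(w,k)\text{ is true for some }w.$$

(c) The reverse inclusion $\operatorname{Min}\Phi\subset\operatorname{Max}\Gamma-C$ holds.

The idea is as follows. The set $\Gamma$ contains a wall over the graph of $G$. For each assignment $b$, a narrow peak rises above this wall. If $\psi(b)$ is false, the peak is displaced out of $K$. A displaced peak ceases to be maximal exactly when there is an undisplaced peak with the same $k$.

**Proof.** *Step 1: Coordinates.* With the notation of Lemmas 2.2 and 2.3, put

$$\delta=6\kappa RB,\qquad T=2R,\qquad D=R^2+\delta+1,\qquad [h,g,t]=4Rh\,a+g\,e+Dt\,c.$$

The functional in (b) is any linear extension of the coordinate $h$. For $v=[h,g,t]$ and $v'=[h',g',t']$, Lemma 2.2 gives

$$g'-g\ge4\kappa R|h'-h|\ \text{ and }\ t'\ge t\ \Longrightarrow\ v\le v', \tag{2}$$

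$$v\le v'\ \Longrightarrow\ g'-g\ge4R|h'-h|\ \text{ and }\ g'-g\ge D(t-t'). \tag{3}$$

The first inequality on the right of (3) is strict if $v<_wv'$.

Let $p$ be an affine real function with slope in $[0,2R]$, and call $g-p(h)$ the *excess* of $[h,g,t]$ over $p$. Consider a set of generators $[h,g,t]$ with $0\le h\le R$, $t\ge0$, and nonnegative excess. Suppose that it contains $[0,p(0),0]$ and $[R,p(R),0]$, and let $A$ be its convex hull. We claim:

(∗) $\operatorname{Min}_wA$ is the convex hull of the generators with zero excess, and every $[h,g,t]\in A+C$ has nonnegative excess.

Indeed, if $[h,g,t]\in A$ has positive excess, then $[h,p(h),0]<_w[h,g,t]$, and the former point is in $A$. On the other hand, by (3), the excess is nondecreasing for $\le$ and strictly increasing for $<_w$. This proves (∗).

For $\xi,\xi'\in S$, define

$$p_\xi(h)=2uh-s-\delta r,$$

$$A_0(\xi)=[0,p_\xi(0),0],\qquad A_1(\xi)=[R,p_\xi(R),0],$$

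$$W_i(\xi)=A_i(\xi)+[0,1-\sigma,T-1],\qquad i=0,1,$$

$$P(\xi,\xi')=[u',\ s'+\sigma-\delta r,\ T].$$

Here, $u',s'$ are evaluated at $\xi'$, and $u,s,r,\sigma$ at $\xi$. The excesses of $A_i$, $W_i$, and $P$ over $p_\xi$ are, respectively,

$$0,\qquad 1-\sigma,\qquad (s-u^2)+(s'-u'^2)+(u-u')^2+\sigma. \tag{4}$$

By Lemma 2.3, for $0\le h\le R$, we have $\max_{\xi\in Z}p_\xi(h)=G(h)$, and the maximum is attained with $\sigma=1$.

For $\xi\in Z$, we define $\Gamma^*(\xi)$ as follows:

- if $\sigma=1$, it is the parallelogram with vertices $A_0,A_1,W_0,W_1$;
- if $\sigma=0$ and $\xi$ lies over a vertex of $Q$, it is the triangle with vertices $A_0,A_1$ and apex $[u,u^2-\delta r,T]$;
- otherwise, it is the segment joining $A_0$ and $A_1$.

Let $\Gamma^*$ be the union of these sets, and let

$$\Lambda=\{[h,G(h),0]:\ 0\le h\le R\}.$$

We shall construct two games, each having the following properties.

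(i) $\Gamma^*\subset\Gamma$, and every other point of $\Gamma$ has the form $[h,g,0]$, with $0\le h\le R$ and $g\le G(h)$.

(ii) If $[h,g,t]\in K$ and $0\le h\le R$, then $g\ge G(h)$.

(iii) Each point of $\Lambda$ is the greatest point of some $f(X_0,y)$, and $\Phi_w\subset\Lambda+C$.

*Step 2: The Polyhedral Game.* Let $X_0=Z$. Let $Y_0$ consist of the pairs $y=(\theta,\zeta)$, where $\theta\in\mathbb R^5$ is a probability vector and $\zeta\in\theta_5Z$. The last condition is expressed by homogenizing the inequalities of $Z$. Put

$$f(\xi,y)=\theta_1A_0(\xi)+\theta_2A_1(\xi)+\theta_3W_0(\xi)+\theta_4W_1(\xi)+[u(\zeta),\ s(\zeta)+\theta_5(\sigma-\delta r),\ \theta_5T].$$

This function is affine in each variable. The set $f(\xi,Y_0)$ is the convex hull of the points $A_i(\xi)$, $W_i(\xi)$, and $P(\xi,\xi')$, $\xi'\in Z$. By (4), Lemma 2.3(a), and (∗), we have $\Gamma(\xi)=\Gamma^*(\xi)$, which gives (i). The second part of (∗) gives (ii).

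For fixed $y$, we have $f(\xi,y)=[h,g(\xi),t]$, where $h\in[0,R]$ and $t\ge0$ do not depend on $\xi$, and $g(\xi)\ge p_\xi(h)$. So $f(\cdot,y)$ is affine with values on a line parallel to $e$, and (F) holds. Its only weakly maximal value is its greatest value, and this is $\ge[h,G(h),0]$. Equality holds when $\theta_1=1-h/R$ and $\theta_2=h/R$. This proves (iii).

*Step 3: The Matrix Game.* Let $L=9NR$. On $X_0=S\times[0,1]$, with $x=(\xi,\omega)$, take the columns

$$A_i(\xi)+L\ell_j(\xi)e\quad(i=0,1;\ 0\le j\le J),\qquad W_0(\xi),\qquad W_1(\xi),\qquad P(\xi,\xi)+\Omega\omega e.$$

Here, $\Omega>0$ is chosen so that, for $\omega=0$, all values of all columns lie between $-(\Omega/4)e$ and $(\Omega/4)e$. It suffices to ensure this at the vertices of $S$, so $\Omega$ is computable in polynomial time. The number of columns and the number of vertices of $X_0$ are $O(N+|\psi|)$.

Apply (∗) with $p=p_\xi-L\nu(\xi)$. By Lemma 2.3(d), we have $p\le G$ on $[0,R]$. The same lemma, with $h=u$, gives $s-u^2\ge-4NR\nu$. The excesses of the three kinds of columns over $p$ are

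$$L(\ell_j+\nu),\qquad 1-\sigma+L\nu,\qquad 2(s-u^2)+\sigma+\Omega\omega+L\nu.$$

The first is nonnegative and vanishes for some $j$. The second is at least $(L-1)\nu$, and the third is at least $NR\nu$.

If $\nu>0$, it follows that $\Gamma(x)=\{[h,p(h),0]:0\le h\le R\}$. If $\nu=0$, then $\xi\in Z$ and $\Gamma(x)\subset\Gamma^*(\xi)$, with equality for $\omega=0$. This proves (i), and (ii) follows as before.

Let $y'$ give no weight to the last column. As in Step 2, $f(x,y')=[h,g(\xi),t]$, with $h,t$ independent of $x$ and $g(\xi)\ge p_\xi(h)$ on $Z$. So the only weakly maximal point of $f(X_0,y')$ is its greatest point $\phi(y')$, and $\phi(y')\in\Lambda+C$. For $h\in[0,R]$, we have

$$\max_{\xi\in S}\min_j\bigl(p_\xi(h)+L\ell_j(\xi)\bigr)=G(h).$$

By the scalar minimax theorem, some probability vector $(\pi_j)$ satisfies

$$\max_{\xi\in S}\Bigl(p_\xi(h)+L\sum_j\pi_j\ell_j(\xi)\Bigr)=G(h).$$

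Giving the columns of the first kind the weights $(1-h/R)\pi_j$ for $i=0$ and $(h/R)\pi_j$ for $i=1$, we obtain $\phi(y')=[h,G(h),0]$.

Now let $y$ give weight $\theta>0$ to the last column and weight $1-\theta$ to such a strategy $y'$. We may write

$$f(x,y)=\phi(y')-\rho(\xi)e+\theta\bigl(P(\xi,\xi)-\phi(y')\bigr)+\theta\Omega\omega e, \tag{5}$$

where $\rho\ge0$ on $S$ and $\rho(\xi^*)=0$ for some $\xi^*$. Suppose that this value is weakly maximal in $f(X_0,y)$. Then $\omega=1$. Moreover,

$$f((\xi^*,1),y)-f((\xi,1),y)\ge\bigl(\rho(\xi)-\theta\Omega/2\bigr)e,$$

so $\rho(\xi)\le\theta\Omega/2$. Since $P(\xi,\xi)-\phi(y')\ge-(\Omega/2)e$, equation (5) gives $f(x,y)\ge\phi(y')$. This completes the proof of (iii).

*Step 4: Proof of (a) and (c).* From now on, we use only (i)–(iii). Since $G$ is $2R$-Lipschitz, (3) shows that distinct points of $\Lambda$ are incomparable. By (iii),

$$\Lambda\subset\Phi\subset\Phi_w\subset\Lambda+C\subset K.$$

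Hence, $\operatorname{Min}\Phi=\operatorname{Min}\Phi_w=\Lambda$. The parallelograms show that

$$[h,G(h),t]\in\Gamma,\qquad 0\le h\le R,\quad 0\le t\le T-1. \tag{6}$$

In particular, $\Lambda\subset\Gamma$, and (c) follows from Lemma 2.1.

Every $[h,g,t]\in\Gamma$ satisfies $0\le h\le R$, $0\le t\le T$, and $g\le G(h)$. If $g=G(h)$, the point lies in $\Lambda+C$. Otherwise, it lies outside $K$, by (ii). This proves (a), with

$$E=\{[h,g,t]\in\operatorname{Max}\Gamma:\ g<G(h)\}.$$

*Step 5: Proof of (b).* Put $I_k=[u(0,k)-B,\ u(0,k)+B]$. These intervals are disjoint by Lemma 2.3(b).

Let $\gamma=[h,g,t]\in\Gamma$ with $t>T-1$. Then $\gamma$ belongs to a triangle $\Gamma^*(\xi)$, where $\sigma=0$ and $\xi$ lies over some $b$. The weight of the apex in $\gamma$ is $t/T>1-1/(2R)$. So $|h-u(b)|<1/2$, and $u(b)$ is the integer nearest to $h$. By (1) and Lemma 2.3(c),

$$|h-u(b)|<1/2,\qquad g=G(h)-\delta r,\qquad r=1\text{ if }\psi(b)\text{ is false}. \tag{7}$$

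Suppose that $\gamma=[h,g,t]\in E$. By (6), we have $t>T-1$. So (7) holds with $r>0$ and some $b=(w,k)$, and $h\in I_k$. If $\psi(b)$ were true, the triangle over $b$ with $r=0$ would contain $\gamma+\delta re$, contrary to maximality. Hence, $r=1$.

If $\psi(w',k)$ were true for some $w'$, then $\Gamma$ would contain $\gamma'=[u',u'^2,T]$, where $u'=u(w',k)$. Since $|h-u'|<B$,

$$u'^2-g\ge u'^2-h^2+\delta\ge\delta-2RB\ge4\kappa RB.$$

By (2), we would have $\gamma\le\gamma'$ and $\gamma\ne\gamma'$, again a contradiction. Thus, $h(E)$ is contained in the union of those $I_k$ for which $\psi(\cdot,k)$ is unsatisfiable.

Conversely, let $\psi(\cdot,k)$ be unsatisfiable. Put

$$\bar u=u(0,k),\qquad \alpha=[\bar u,\bar u^2-\delta,T].$$

Then $\alpha\in\Gamma$, by Lemma 2.3(c), and $\bar u^2-\delta<G(\bar u)$. It remains to show that $\alpha$ is maximal. Let $\alpha\le\gamma=[h,g,t]\in\Gamma$. Since $g\le h^2\le R^2$, relation (3) gives

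$$4R|h-\bar u|\le g-\bar u^2+\delta\le2R|h-\bar u|+\delta,$$

$$D(T-t)\le g-\bar u^2+\delta<D.$$

So $|h-\bar u|\le3\kappa B$ and $t>T-1$. Then (7) holds for a vertex $b$ with $|u(b)-\bar u|<4\kappa B$. By Lemma 2.3(b), this vertex has the form $(w,k)$. Hence, $r=1$ and $g\le h^2-\delta$. It follows that

$$4R|h-\bar u|\le g-\bar u^2+\delta\le2R|h-\bar u|.$$

Therefore, $h=\bar u$ and $g=\bar u^2-\delta$, and then $t=T$. So $\gamma=\alpha$, and $\alpha\in E$. □

**Theorem 3.2.** Let $C$ be a fixed rational polyhedral cone, and let $d\ge3$.

(a) For polyhedral games satisfying (F), deciding (H), or equivalently (M), is $\Pi_2^p$-complete.

(b) For matrix games, deciding (H) and deciding $(\mathrm M_w)$ are $\Pi_2^p$-complete, and deciding (M) is $\Pi_2^p$-hard.

(c) In either class, consider any condition that implies $(\mathrm M_w)$ and is satisfied whenever (H), (M), and the reverse inclusion all hold. Deciding this condition is $\Pi_2^p$-hard.

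**Proof.** In Theorem 3.1, the set $E$ is empty if and only if for every $k$ there is $w$ making $\psi(w,k)$ true. If $E$ is empty, then (H), (M), $(\mathrm M_w)$, and the reverse inclusion hold. Otherwise, (H), (M), and $(\mathrm M_w)$ all fail. This proves the lower bounds. The upper bounds follow from Lemmas 2.5 and 2.1(c). □

## 4. Condition (H) in the Plane and Remarks

Theorem 3.2 limits the possible improvements of the sufficient conditions in Ref. 1, Proposition 4.1. Unless the polynomial hierarchy collapses, any sufficient condition for (M) that can be tested in $\Sigma_2^p$ misses infinitely many games with three criteria for which both inclusions are true. This holds even for games that satisfy (F) and are also concave-convex.

With two criteria, the situation is different. After a linear change of coordinates, we may suppose that $C=\mathbb R^2_+$. Write $f=(f_1,f_2)$, and put

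$$v_i=\max_{x\in X_0}\min_{y\in Y_0}f_i(x,y),\qquad v=(v_1,v_2).$$

Let $\alpha^i$ be the point of $\Gamma$ with the largest $i$th coordinate, ties being broken by maximizing the other coordinate.

**Proposition 4.1.** Let $C=\mathbb R^2_+$, and let each $f(x,\cdot)$ be $C$-convex. Then (H) holds if and only if

$$v\le\alpha^1\quad\text{and}\quad v\le\alpha^2.$$

For matrix games, this can be decided in polynomial time.

**Proof.** Necessity follows from $\alpha^i\in\operatorname{Max}\Gamma$ and $K\subset v+C$.

Assume the two inequalities. Given $x$, let $z$ minimize the first coordinate on $f(x,Y_0)$. Then $z\in\Gamma$, so $z_2\le\alpha^2_2$. Also, $z_1\le v_1\le\alpha_1^2$. Hence, $\alpha^2\in K$. It follows that $\bar\alpha=(\alpha_1^1,\alpha_2^2)$, which is an upper bound of $\Gamma$, belongs to $K$.

Suppose that $\alpha\in\operatorname{Max}\Gamma\setminus K$. Let $z$ be the first point of the closed set $K$ on the segment from $\alpha$ to $\bar\alpha$. Then $\alpha\le z\le\bar\alpha$, $z\ne\alpha$, and $z\notin\operatorname{int}K$. For each $\varepsilon>0$, there is therefore $x_\varepsilon$ such that

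$$z-(\varepsilon,\varepsilon)\notin f(x_\varepsilon,Y_0)+C.$$

Let $x$ be a cluster point as $\varepsilon\to0$. By continuity, no $y$ satisfies $f(x,y)<_wz$. By separation, some $\lambda\in\mathbb R^2_+\setminus\{0\}$ satisfies $\lambda(z)\le\lambda(f(x,y))$ for all $y$.

If both coordinates of $\lambda$ are positive, choose $y$ with $f(x,y)\le z$. Then $z=f(x,y)\in\Gamma$. If $\lambda_2=0$, then $z_1\le v_1\le\alpha_1^2$, so $z\le\alpha^2$. If $\lambda_1=0$, then similarly $z\le\alpha^1$. Each case contradicts the maximality of $\alpha$. So (H) holds.

Now consider a matrix game, and let $\alpha^2\in\Gamma(x)$. This point minimizes some $\lambda\in\mathbb R^2_+\setminus\{0\}$ on $f(x,Y_0)$. Any minimizer of the first coordinate on this set lies in $\Gamma$, and hence is $\le\alpha^2$. If $\lambda$ has two positive coordinates, that minimizer equals $\alpha^2$. So, in all cases, $\alpha^2$ minimizes one of the coordinates on $f(x,Y_0)$.

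Thus, $\alpha^2$ is a convex combination of points $f(x,j)$ minimizing this coordinate. These points lie in $\Gamma$, so $\alpha^2$ is one of them. Consequently, $\alpha^2$ is the lexicographic maximum of the union of the sets

$$\{f(x,j):\ x\in X_0,\ f_i(x,j)\le f_i(x,l)\text{ for every column }l\}\subset\Gamma,$$

where $i=1,2$ and $j$ is a column. Two linear programs suffice for each set. The same applies to $\alpha^1$, and $v_1,v_2$ are values of scalar matrix games. □

**Example 4.1.** Consider the functions $f_\theta$, $\theta\ge0$, of Ref. 1, Section 4. Take as coordinates the sum of their two components and the second component minus the first. Then $\Gamma$ is the convex hull of $(0,0)$, $(\theta,\theta)$, and $(1,-1)$, and $v=\alpha^2=(\theta,\theta)$. We have $\alpha^1=(\theta,\theta)$ if $\theta\ge1$, and $\alpha^1=(1,-1)$ otherwise. Proposition 4.1 recovers Ferro's threshold $\theta\ge1$.

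**Example 4.2.** In Theorem 3.1, take $C=\mathbb R_+^3$, $q=0$, and $\psi=k_1\wedge\neg k_1$. We obtain a matrix game with $O(n)$ rows and columns in which the maximin values that dominate no minimax value form a set with at least $2^n$ connected components. This statement needs no assumption from complexity theory.

The matrix games of Theorem 3.1 do not satisfy (F), because of their last column. For games in the intersection of the two classes, we prove the following weaker bound.

**Proposition 4.2.** Let $C$ be a fixed rational polyhedral cone. For matrix games satisfying (F), property (M) is decidable in polynomial time if $d=2$, and is coNP-hard to decide if $d\ge3$.

**Proof.** The first assertion follows from Proposition 4.1 and Lemma 2.1(c). For the second, we reduce the problem of deciding whether $\psi$ is a tautology. With the notation of Section 3, take $X_0=S$ and the columns

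$$A_i(\xi)+L\ell_j(\xi)e,\qquad A_i(\xi)+[0,\sigma,1],\qquad i=0,1,\quad 0\le j\le J.$$

Only the coordinate $g$ depends on $\xi$, so (F) holds. The arguments of Step 3 give (ii) and (iii). By (∗), the points of $\Gamma$ with $t=0$ satisfy $g\le G(h)$ and include $\Lambda$. The remaining points of $\Gamma$ are

$$[h,p_\xi(h),t],\qquad \xi\in Z,\quad\sigma=0,\quad0\le h\le R,\quad0<t\le1.$$

Let $G'(h)$ be the maximum of $p_\xi(h)$ over $\xi\in Z$ with $\sigma=0$. This function is $2R$-Lipschitz, and $G-\delta\le G'\le G$ by Lemma 2.3.

If $\psi$ is a tautology, then $G'=G$. Every maximal point of $\Gamma$ then has $g=G(h)$, and (H) holds.

Suppose that $\psi(b)$ is false, and let $\bar u=u(b)$. On $Z$, we have

$$p_\xi(\bar u)=\bar u^2-(u-\bar u)^2-(s-u^2)-\delta r.$$

This equals $\bar u^2$ only if $\xi$ lies over $b$ and $r=0$, which forces $\sigma=1$. So $G'(\bar u)<G(\bar u)$, and $\alpha=[\bar u,G'(\bar u),1]\in\Gamma\setminus K$.

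If $\alpha\le[h,g,t]\in\Gamma$, then (3) gives $D(1-t)\le R^2+\delta<D$. Hence, $t>0$ and $g\le G'(h)$. Using (3) again, we obtain $h=\bar u$, $g=G'(\bar u)$, and $t=1$. So $\alpha$ is maximal, and (H) fails. □

Several questions remain. Our payoffs have polynomially many binary digits, and we have not shown hardness for matrix games with bounded integer entries. We have not determined the complexity of (M) or $(\mathrm M_w)$ for matrix games with two criteria that do not satisfy (F). Finally, Lemma 2.2 uses two facets with a common ray, and it would be interesting to know whether Theorem 3.2 holds for the circular cone in $\mathbb R^3$.
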